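\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\CN{\mathcal{CN}}
\def\Ropt{\cR_{\rm opt}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{One-Shot Training Attains at Least Half the Capacity of Large-Scale Linear Rayleigh Block-Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-shot training, in which a channel is learned from known symbols alone, gives the standard lower bound on the capacity of an unknown multiple-antenna channel. We prove a converse to this bound. The setting is the linear channel with iid Rayleigh block fading and an average power constraint, in the limit where the numbers of antennas and the blocklength grow in proportion. With a suitable number of active antennas and a suitable training power, one-shot training attains at least half of the Shannon capacity, at every signal-to-noise ratio and for all ratios of the dimensions. The constant one-half is the best possible, even if the training signals and the data distribution are arbitrary. The proof gives an explicit upper bound on the capacity. For any finite quantizer with gain control at the receiver, we deduce that one-shot training attains a fraction of the quantized capacity that depends only on the quantizer.
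\end{abstract}
\begin{IEEEkeywords}
training, noncoherent capacity, converse, large-scale systems, quantization
\end{IEEEkeywords}

\section{Introduction}
We first describe the model and the results. A system with $M$ transmitters and $N$ receivers obeys
\begin{equation}
\by_t=G\bx_t+\bv_t,\qquad t=1,\ldots,B,
\label{eq:model}
\end{equation}
during a block of length $B$. The matrix $G$ is unknown to both ends and is drawn independently for each block. Write $X_t=[\bx_1,\ldots,\bx_t]$ and $Y_t=[\by_1,\ldots,\by_t]$. Our assumptions are:
\begin{align*}
\text{A1:}&\quad \text{the entries of $G$ and of the $\bv_t$ are iid $\CN(0,1)$, independent of $X_B$;}\\
\text{A2:}&\quad \E\|X_B\|_F^2\le\rho B,\text{ where the signal-to-noise ratio (SNR) $\rho>0$ is fixed;}\\
\text{A3:}&\quad B\to\infty\text{ with $\alpha=N/M$ and $\beta=B/M$ fixed in $(0,\infty)$.}
\end{align*}
Put $\nu=N/B=\alpha/\beta$ and $\mu=\min(M,B)/B$. We ignore the rounding of dimensions to integers, since all our bounds are continuous in these ratios. Logarithms are natural.

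The capacity per receive symbol is
\begin{equation}
\cC=\limsup_{B\to\infty}\ \sup_{p(X_B)}\frac{1}{NB}I(X_B;Y_B).
\label{eq:C}
\end{equation}
A one-shot scheme sends $T$ known training vectors, followed by iid data vectors that are independent of the training. Its rate is
\begin{equation}
\Big(1-\frac TB\Big)\frac1N I(\bx_{T+1};\by_{T+1}|X_T,Y_T).
\label{eq:oneshot}
\end{equation}
Let $\Ropt$ be the lower limit, as $B\to\infty$, of the supremum of \eqref{eq:oneshot} over the schemes that satisfy A2. Gao and Hochwald \cite[Theorems 4 and 6]{GH} show that rates of the form \eqref{eq:oneshot} are achievable, so that $\Ropt\le\cC$. They give no inequality in the other direction. This leaves open how much could be gained by coding across the block and using the data to learn $G$.

Our main result (Theorem \ref{thm:half}) is that, under A1--A3,
\begin{equation}
\tfrac12\,\cC\le\Ropt\le\cC\qquad\text{for all }\alpha,\beta,\rho.
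\label{eq:main}
\end{equation}
The lower bound is met by a scheme of Hassibi and Hochwald \cite{HH}. It activates some of the transmitters, sends one training symbol for each, and divides the energy equally between training and data. No constant larger than $\frac12$ is valid in \eqref{eq:main} (Theorem \ref{thm:sharp}). If training and data must have the same power, training for half of the block attains at least $\frac14\cC$ (Corollary \ref{cor:equal}).

These statements follow from an upper bound on capacity that has the same form as the training rate. Define
\begin{equation}
\gamma(\tau,\rho)=\frac{\rho^2}{2\tau\,[\,2\tau(1-\tau)+\rho\,]},\qquad
\zeta(\theta)=\theta-1-\log\theta .
\label{eq:gamma}
\end{equation}
With $T=\tau B$ active transmitters, the scheme above attains
\begin{equation}
\cR(\tau)=(1-\tau)\min_{0<\theta\le1}\Big\{\frac{\tau}{\nu}\log\big(1+\nu\theta\,\gamma(\tau,\rho)\big)+\zeta(\theta)\Big\}.
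\label{eq:R}
\end{equation}
We prove (Theorem \ref{thm:upper}) that
\begin{equation}
\cC\le\min_{0<\theta\le1}\ \max_{0<\tau\le\mu/2}\Big\{\frac{2\tau(1-\tau)}{\nu}\log\big(1+\nu\theta\,\gamma(\tau,\rho)\big)+\zeta(\theta)\Big\}.
\label{eq:upper}
\end{equation}

We also treat nonlinear receivers, with weaker conclusions. For a finite quantizer with gain control, one-shot training attains a positive fraction of the quantized capacity, uniformly in $\alpha$, $\beta$, and $\rho$ (Theorem \ref{thm:quant}). For an arbitrary nonlinearity, it attains a quarter of the mutual information of iid inputs, in the sense of upper limits (Theorem \ref{thm:general}). We do not claim that these two constants are sharp.

Training has previously been compared with capacity at high SNR \cite{HH,ZT,YDR}, at low SNR \cite{HH,RMZ}, and numerically \cite{Dev}. Section \ref{sec:earlier} discusses this work and the sources of our methods. We start with two lemmas that bound the information carried by the eigenvectors of $X_B^*X_B$.

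\section{Eigenvector Information and Its Derivative in the Noise}
Given $X_B$, the rows of $Y_B$ are iid Gaussian with covariance $I+X_B^*X_B$. In this section the eigenvalues $0\le\lambda_1\le\cdots\le\lambda_B$ of $X_B^*X_B$ are fixed and its eigenvectors are uniformly random. We also allow extra noise of variance $s\ge0$. Put
\[
a_l(s)=1+\lambda_l+s,\qquad
Y^{(n)}=\Xi\,\diag\big(a_1(s),\ldots,a_n(s)\big)^{1/2}U^*,\qquad
F_n(s)=I(U;Y^{(n)}),
\]
where $\Xi$ is $N\times n$ with iid $\CN(0,1)$ entries and $U$ is an independent Haar $n\times n$ unitary matrix. Thus $F_1=0$, and the quantity of interest is $F_B(0)$. Define
\[
D_n(s)=F_{n+1}(s)-F_n(s),\qquad
\Pi_n(s)=\sum_{l=1}^n\frac{(\lambda_{n+1}-\lambda_l)^2}{a_{n+1}(s)\,a_l(s)} .
\]

\subsection{The information in one eigenvector}
\begin{lem}
\label{lem:one}
For all $s\ge0$ we have $-Nn\le F_n'(s)\le0$. For $1\le n<B$,
\begin{equation}
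0\le D_n(s)\le n\log\Big(1+\frac{N\Pi_n(s)+a_{n+1}(s)F_n'(s)}{n(n+1)}\Big),
\label{eq:one}
\end{equation}
and the numerator in \eqref{eq:one} is nonnegative.
\end{lem}
\begin{proof}
We suppress $s$. Let $p_n$ be the density of $Y'=Y^{(n)}$. Define the scores
\[
Z=-\frac{\partial\log p_n}{\partial\overline{Y'}},\qquad
Z_0=Y'U\diag(a_1,\ldots,a_n)^{-1}U^*,
\]
so that $Z=\E[Z_0|Y']$. We have $F_n=h(Y')-N\sum_{l\le n}\log(\pi ea_l)$. De Bruijn's identity therefore gives
\begin{equation}
-F_n'=\E\|Z_0\|_F^2-\E\|Z\|_F^2=\E\|Z_0-Z\|_F^2 .
\label{eq:debruijn}
\end{equation}
Since $\E\|Z_0\|_F^2=N\sum_{l\le n}1/a_l\le Nn$, the first claim follows.

Now let $Y=Y^{(n+1)}$ and $a=a_{n+1}$. Let $\phi$ be the last column of the corresponding Haar matrix, and complete it to a unitary matrix $[Q,\phi]$. Given $\phi$, the vector $\bw=Y\phi\sim\CN(0,aI_N)$ is independent of $Y'=YQ$, which has density $p_n$. The remaining eigenvectors affect only $Y'$. The chain rule gives
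\[
D_n=I(\phi;Y)\ge0 .
\]
The likelihood $p(Y|\phi)$ depends only on the line spanned by $\phi$, which is a uniform point of the projective space $\mathbb{CP}^n$.

With the metric inherited from the unit sphere, $\mathbb{CP}^n$ has real dimension $2n$ and Ricci curvature $2n+2$. The dimensional logarithmic Sobolev inequality \cite[Theorem 6.8.1]{BGL} then states that every smooth positive probability density $p$, taken with respect to the uniform probability measure, satisfies
\[
\int p\log p\le n\log\Big(1+\frac{1}{4n(n+1)}\int p\,\|\nabla\log p\|^2\Big).
\]
We apply this to the posterior of $\phi$ and average over $Y$ using Jensen's inequality:
\begin{equation}
D_n\le n\log\Big(1+\frac{\E\|\nabla_\phi\log p(Y|\phi)\|^2}{4n(n+1)}\Big).
\label{eq:lsi}
\end{equation}

A tangent vector $\be\in\mathbb C^n$ has length $\|\be\|$. It moves $\phi$ by $Q\be$ and $Q$ by $-\phi\be^*$, and hence moves $\bw$ by $Y'\be$ and $Y'$ by $-\bw\be^*$. Up to a constant, $\log p(Y|\phi)=-\|\bw\|^2/a+\log p_n(Y')$. Its derivative along $\be$ is therefore $2\,\mathrm{Re}[\be^*(Z-Y'/a)^*\bw]$. Using the independence of $\bw$ and $Y'$, the orthogonality principle, and \eqref{eq:debruijn}, we obtain
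\begin{align*}
\tfrac14\E\|\nabla_\phi\log p(Y|\phi)\|^2
&=a\,\E\|Z-Y'/a\|_F^2\\
&=a\,\E\|Z_0-Y'/a\|_F^2-a\,\E\|Z_0-Z\|_F^2\\
&=N\sum_{l\le n}aa_l\Big(\frac1{a_l}-\frac1a\Big)^2+aF_n'
=N\Pi_n+aF_n' .
\end{align*}
Substitution into \eqref{eq:lsi} completes the proof.
\end{proof}

\subsection{Summing over the eigenvectors}
The negative term $a_{n+1}F_n'$ in \eqref{eq:one} accounts for interference from the other eigenvectors. It matters when the number of receivers is not much larger than the number of streams. The next lemma keeps this term and produces the parameter $\theta$ of \eqref{eq:upper}.

\begin{lem}
\label{lem:sum}
Let $\theta,\eps\in(0,1]$ and $\bar\rho=\frac1B\sum_l\lambda_l$, and put
\[
J_n=n\log\Big(1+\frac{N\theta\,\Pi_n(0)}{n(n+1)}\Big).
\]
Then
\begin{equation}
F_B(0)\le(1+\eps)\sum_{n=1}^{B-1}J_n+NB\big(\zeta(\theta)+\eps\big)
+\frac{2(1+\bar\rho)B}{\theta\eps}\log(1+\bar\rho NB).
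\label{eq:sum}
\end{equation}
\end{lem}
\begin{proof}
Define
\[
b_l(s)=\Big(\frac1{a_l(s)}-\frac{\theta}{a_l(0)}\Big)_+,\qquad
\Phi_n(s)=F_n(s)-N\sum_{l\le n}\int_s^\infty b_l .
\]
Direct integration gives $\int_0^\infty b_l=\zeta(\theta)$ for every $l$.

Fix $n$ and write $a=a_{n+1}$. Since $a(0)\le a(s)$ and $0\le\lambda_{n+1}-\lambda_l\le a(s)$,
\[
\Pi_n(s)-\theta\Pi_n(0)\le\sum_{l\le n}\frac{(\lambda_{n+1}-\lambda_l)^2}{a(s)}\,b_l(s)\le a(s)\sum_{l\le n}b_l(s).
\]
The numerator in \eqref{eq:one} is thus at most $N\theta\Pi_n(0)+a(s)\Phi_n'(s)$. Bounding the logarithm by its tangent gives
\begin{equation}
D_n(s)\le J_n+\frac{a(s)}{c_n}\Phi_n'(s),\qquad c_n=n+1+\frac{N\theta\Pi_n(0)}{n}\ge n .
\label{eq:transport}
\end{equation}
Because $F_n'\le0$ and $\Pi_n(s)\le n\lambda_{n+1}\le n\bar\rho B$, Lemma \ref{lem:one} also gives
\begin{equation}
0\le D_n(s)\le n\Gamma,\qquad \Gamma=\log(1+\bar\rho NB).
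\label{eq:crude}
\end{equation}

Let a bar over a function denote its average over $[s,s+\eps]$. Once $a(s)\ge a(0)/\theta$, the functions $b_1,\ldots,b_{n+1}$ vanish, and $\Phi_{n+1}=F_{n+1}$ is nonincreasing. Hence $\bar\Phi_{n+1}$ attains its maximum over $[0,\infty)$ at a point $s$ with $a(s)\le a(0)/\theta$. Its right derivative there is nonpositive, which means that $\Phi_{n+1}(s+\eps)\le\Phi_{n+1}(s)$. By definition,
\begin{equation}
\Phi_n(s)=\Phi_{n+1}(s)-D_n(s)+N\int_s^\infty b_{n+1},
\label{eq:step}
\end{equation}
and the last term is nonincreasing in $s$. At the maximizing point, \eqref{eq:crude} therefore yields
\[
\Phi_n(s+\eps)-\Phi_n(s)\le D_n(s)-D_n(s+\eps)\le n\Gamma .
\]
We divide \eqref{eq:transport} by $a(\cdot)$ and average over $[s,s+\eps]$ to get
\[
\frac{\bar D_n(s)}{a(s+\eps)}\le\frac{J_n}{a(s)}+\frac{\Gamma}{\eps}.
\]
Now $a(s+\eps)\le(1+\eps)a(s)\le2a(0)/\theta$, and \eqref{eq:step} gives $\bar\Phi_{n+1}\le\bar\Phi_n+\bar D_n$. Consequently
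\[
\sup\bar\Phi_{n+1}\le\sup\bar\Phi_n+(1+\eps)J_n+\frac{2(1+\lambda_{n+1})\Gamma}{\theta\eps}.
\]
We sum this over $n$, starting from $\Phi_1\le0$. Finally, $F_B'\ge-NB$ gives
\[
F_B(0)\le\bar F_B(0)+\eps NB\le\sup\bar\Phi_B+NB\zeta(\theta)+\eps NB,
\]
and \eqref{eq:sum} follows.
\end{proof}

\section{Input Spectrum and Capacity}
\subsection{Reduction to a flat spectrum}
The sum in \eqref{eq:sum} depends on all the eigenvalues, whereas the training scheme gives the same energy to every active transmitter. The following inequality connects the two. Its parameter $\tau$ will be the training fraction.

\begin{lem}
\label{lem:flat}
Let $r\ge0$ be a nondecreasing step function on $(0,1]$ that vanishes on $(0,1-\mu]$, with $m_1=\int r>0$ and $m_2=\int r^2$. Define
\[
\Pi(u)=\int_0^u\big(r(u)-r(v)\big)^2dv,\qquad z(u)=\frac{\sqrt{\Pi(u)}}{u}.
\]
For every $c>0$ there exist $\tau\in(0,\mu/2]$ and $\bar z\ge0$ such that
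\begin{equation}
2\tau\sqrt{1-\tau}\;\bar z\le m_1,\qquad 2\tau\bar z^2\le m_2,
\label{eq:feasible}
\end{equation}
and
\begin{equation}
\int_0^1u\log\big(1+cz(u)^2\big)du\le2\tau(1-\tau)\log(1+c\bar z^2).
\label{eq:flat}
\end{equation}
\end{lem}
\begin{proof}
By scaling $r$ we may take $c=1$. We may also assume that $z$ is not zero almost everywhere. Put $\delta=m_1^2/m_2$. The Cauchy--Schwarz inequality gives $\delta\le\mu$.

\emph{Step 1: Three moment bounds.} We show that
\begin{equation}
\int z\le m_1,\qquad \int uz^2\le m_2\Big(1-\frac\delta2\Big),\qquad \int uz\le m_1\sqrt{1-\delta}.
\label{eq:moments}
\end{equation}
Let $\bar r(u)=\frac1u\int_0^ur$, so that $u\bar r'=r-\bar r$. Monotonicity of $r$ gives $\Pi\le ur(r-\bar r)$. Hence $z\le\sqrt{r\bar r'}\le\frac12(r+\bar r')$. Since $\int\bar r'\le\bar r(1)=m_1$, the first bound follows. The second follows from
\[
\int uz^2\le\int r(r-\bar r)\le m_2-\int_0^1r(u)\int_0^ur(v)\,dv\,du=m_2-\frac{m_1^2}{2}.
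\]

For the third, write $a=r(v)\le b=r(u)$ when $v<u$, and read $0/0$ as $0$. Since $m_1=\iint_{v<u}(a+b)$,
\begin{equation}
\int\frac{\Pi}{r}=\iint_{v<u}\frac{(b-a)^2}{b}=m_1-\iint_{v<u}\Big(3a-\frac{a^2}{b}\Big).
\label{eq:kernel}
\end{equation}
For $t\ge0$ let $\psi(t)=\int_{\{r>0\}}(1-t/r(u))_+\,du$. When $0<a\le b$,
\[
\int_0^\infty(1-t/a)_+(1-t/b)_+\,dt=\frac16\Big(3a-\frac{a^2}{b}\Big).
\]
The last double integral in \eqref{eq:kernel} therefore equals $3\int\psi^2$. We also have $\int\psi=m_1/2$ and $\int t\psi=m_2/6$. With $z_*=m_2/m_1$,
\[
\frac{m_1}{3}=\int\psi(t)\Big(1-\frac t{z_*}\Big)dt\le\int\psi(t)\Big(1-\frac t{z_*}\Big)_+dt\le\Big(\frac{z_*}{3}\int\psi^2\Big)^{1/2}.
\]
Thus $3\int\psi^2\ge m_1\delta$, and \eqref{eq:kernel} is at most $m_1(1-\delta)$. The third bound now follows from $(\int\sqrt\Pi)^2\le\int r\cdot\int\Pi/r$.

Put $\tau_*=\delta/2$ and $S_*=2\tau_*(1-\tau_*)$. The pair $(\tau_*,z_*)$ satisfies \eqref{eq:feasible}, and \eqref{eq:moments} implies
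\begin{equation}
\int uz\le S_*z_*,\qquad\int uz^2\le S_*z_*^2 .
\label{eq:star}
\end{equation}

\emph{Step 2: Properties of $\ell(x)=\log(1+x^2)$.} The function $x\ell'-\ell$ vanishes at zero, increases on $(0,1)$, and then decreases to $-\infty$. It is positive at $\sqrt3$, because $\frac32>\log4$. Hence $\ell(x)/x$ increases up to a unique maximizer $z_0>\sqrt3$ and decreases afterward.

Moreover, $\ell(x)/x$ is concave on $(0,z_0]$. Its second derivative is $\chi(x)/x^3$, where $\chi=x^2\ell''-2x\ell'+2\ell$. The derivative $\chi'=x^2\ell'''$ is negative below $\sqrt3$ and positive above it. Since $\chi(0)=0$ and $\chi(z_0)=z_0^2\ell''(z_0)<0$, we have $\chi\le0$ on $[0,z_0]$.

Finally, differentiation shows that $\ell$ is concave on $[1,\infty)$, and that $\ell(x)$ is a concave function of $\sqrt x$ for $x\ge\sqrt3$.

\emph{Step 3: The case $z_*\le z_0$.} Let $A_0+A_1x$ be the tangent to $\ell(x)/x$ at $z_*$. By Step 2, $A_0,A_1\ge0$, and the tangent lies above $\ell(x)/x$ for all $x>0$. By \eqref{eq:star},
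\[
\int u\,\ell(z)\le A_0\int uz+A_1\int uz^2\le S_*\ell(z_*).
\]
The pair $(\tau_*,z_*)$ thus satisfies \eqref{eq:flat}.

\emph{Step 4: The case $z_*>z_0$.} Put $p=\min(1,z/z_0)$ and $w=\max(z,z_0)$. Then $pw=z$ and $\ell(z)\le p\,\ell(w)$. Define $S$, $\tau\in(0,\frac12]$, and $\bar z\ge z_0$ by
\[
S=\int up=2\tau(1-\tau),\qquad\sqrt{\bar z}=\frac1S\int up\sqrt w .
\]
Since $p=0$ on $(0,1-\mu]$, we have $\tau\le\mu/2$. Jensen's inequality in the variable $\sqrt w$ gives
\begin{equation}
\int u\,\ell(z)\le S\ell(\bar z),\qquad S\bar z\le\int uz .
\label{eq:jensen}
\end{equation}

Suppose first that $\tau<\tau_*$, so that $S<S_*$. The tangent $A_0+A_1x$ to $\ell$ at $z_*$ has $A_0,A_1\ge0$ and lies above $\ell$ on $[z_0,\infty)$. By \eqref{eq:star} and \eqref{eq:jensen},
\[
S\ell(\bar z)\le A_0S+A_1S\bar z\le A_0S_*+A_1S_*z_*=S_*\ell(z_*).
\]
Again $(\tau_*,z_*)$ satisfies \eqref{eq:flat}.

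Suppose instead that $\tau\ge\tau_*$. By \eqref{eq:jensen} it suffices to check \eqref{eq:feasible} for $(\tau,\bar z)$. Among functions $0\le p\le1$ with $\int up=S$, the integral $\int u^2p$ is largest for the indicator of $[1-2\tau,1]$. With $\kappa=\tau/(1-\tau)\le1$, this gives
\[
\int u^2p\le S(1-\tau)\Big(1+\frac{\kappa^2}{3}\Big)\le S\sqrt{1-\tau},
\]
because $(1+\kappa^2/3)^2\le1+\kappa=1/(1-\tau)$. By Cauchy--Schwarz and \eqref{eq:moments},
\[
S^2\bar z\le\int u^2p\cdot\int pw\le S\sqrt{1-\tau}\,m_1 .
\]
This is the first condition in \eqref{eq:feasible}.

For the second, note that $2\tau(1-\tau)^2$ is unimodal on $[0,\frac12]$. It is at least $\delta(1-\delta)$ at both $\tau=\delta/2$ and $\tau=\frac12$, and hence between them. Thus \eqref{eq:jensen} and \eqref{eq:moments} give
\[
(S\bar z)^2\le m_1^2(1-\delta)=m_2\,\delta(1-\delta)\le2\tau(1-\tau)^2m_2,
\]
which is $2\tau\bar z^2\le m_2$.
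\end{proof}

\subsection{Upper bound on the capacity}
For $c,\rho>0$, define
\begin{equation}
W(c,\rho)=\max_{0<\tau\le\mu/2}2\tau(1-\tau)\log\big(1+c\,\gamma(\tau,\rho)\big),\qquad W(c,0)=0 .
\label{eq:W}
\end{equation}
Assumption A2 lets the energy vary from block to block. The next lemma shows that such variation cannot increase our bound.

\begin{lem}
\label{lem:W}
The maximizer in \eqref{eq:W} is unique and is continuous in $c$. The function $W(c,\cdot)$ is nondecreasing and concave.
\end{lem}
\begin{proof}
Use $S=2\tau(1-\tau)$ as the variable. Then $1-\tau=d(S)=\frac12(1+\sqrt{1-2S})$, and
\[
\log\gamma=\log d(S)+2\log\rho-\log S-\log(S+\rho).
\]
This is jointly concave in $(\log S,\log\rho)$ and strictly concave in $\log S$. The map $x\mapsto\log\log(1+ce^x)$ is concave and strictly increasing. The logarithm of the objective in \eqref{eq:W} therefore has the same two concavity properties. The objective tends to zero as $S\to0$, uniformly for bounded $c$. So the maximizer exists, is unique, and is continuous in $c$.

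Maximizing over $\log S$ shows that $\log W$ is concave in $\log\rho$. The function $W$ is nondecreasing because $\gamma$ is nondecreasing in $\rho$. Replacing $(S,\rho)$ by $(tS,t\rho)$ with $t\le1$ does not decrease $\gamma$, so $W/\rho$ is nonincreasing. The right derivative of $W$ in $\rho$ is the product of $W/\rho$ and $\partial\log W/\partial\log\rho$. Both factors are nonnegative and nonincreasing, so $W$ is concave.
\end{proof}

\begin{thm}
\label{thm:upper}
For the linear system \eqref{eq:model} under A1--A3, and for every $\theta\in(0,1]$,
\begin{equation}
\cC\le\frac1\nu W(\nu\theta,\rho)+\zeta(\theta).
\label{eq:thm1}
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: Only the eigenvectors matter.} Multiplying $X_B$ on the right by an independent Haar unitary matrix preserves A2 and does not decrease the mutual information \cite{MH}. We may therefore assume that $X_B^*X_B=U\Lambda U^*$, where $U$ is Haar and independent of $\Lambda=\diag(\lambda_1,\ldots,\lambda_B)$. At most $\mu B$ eigenvalues are nonzero, and $\bar\rho=\frac1B\tr\Lambda$ has mean at most $\rho$. We have
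\begin{equation}
I(X_B;Y_B)=I(\Lambda;Y_B)+\E F_B(0),
\label{eq:split}
\end{equation}
where the expectation is over $\Lambda$.

Let $\tilde\lambda_l=\lfloor B\lambda_l\rfloor/B$. The integers $B\tilde\lambda_l$ are nonnegative with average mean at most $\rho B$. The maximum-entropy property of the geometric distribution gives $H(\tilde\Lambda)\le B\log(e(1+\rho B))$. For each $U$, the relative entropy between the output distributions under $\Lambda$ and under $\tilde\Lambda$ is
\[
N\sum_l\zeta\Big(\frac{1+\lambda_l}{1+\tilde\lambda_l}\Big)\le\frac{N}{2B}.
\]
Averaging the distributions over $U$ does not increase it. Hence
\[
I(\Lambda;Y_B)\le H(\tilde\Lambda)+I(\Lambda;Y_B|\tilde\Lambda)\le H(\tilde\Lambda)+\frac N{2B}=o(NB).
\]

\emph{Step 2: A fixed spectrum.} We claim that
\begin{equation}
\sum_{n=1}^{B-1}J_n\le B^2\,W(\nu\theta,\bar\rho).
\label{eq:claim}
\end{equation}
This is trivial if $\bar\rho=0$. Otherwise put $q_l=\lambda_l/(1+\lambda_l)$ and $r_l=\sqrt{\lambda_lq_l}$. The arithmetic--geometric mean inequality gives
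\[
\frac{(\lambda_j-\lambda_l)^2}{(1+\lambda_j)(1+\lambda_l)}=(\lambda_j-\lambda_l)(q_j-q_l)\le(r_j-r_l)^2 .
\]
Apply Lemma \ref{lem:flat} with $r(u)=r_{\lceil uB\rceil}$ and $c=\nu\theta$. For $t\in(n,n+1]$ and $A=N\theta\Pi_n(0)$,
\[
J_n\le t\log\Big(1+\frac{A}{t(n+1)}\Big)\le t\log\Big(1+\frac A{t^2}\Big)\le t\log\big(1+c\,z(t/B)^2\big).
\]
Integrating over $t$ gives
\[
\sum_nJ_n\le B^2\cdot2\tau(1-\tau)\log(1+c\bar z^2),
\]
where $(\tau,\bar z)$ satisfies \eqref{eq:feasible}. It remains to show that $\bar z^2\le\gamma(\tau,\bar\rho)$.

Solving $r_l^2=\lambda_l^2/(1+\lambda_l)$ gives $\lambda_l=r_l^2/2+\sqrt{r_l^2+r_l^4/4}$. The triangle inequality in $\mathbb R^2$ and \eqref{eq:feasible} then yield
\[
\bar\rho\ge\frac{m_2}{2}+\sqrt{m_1^2+\frac{m_2^2}{4}}\ge2\tau\lambda_*,\qquad
\lambda_*=\frac{\bar z^2}{2}+\sqrt{(1-\tau)\bar z^2+\frac{\bar z^4}{4}} .
\]
The increasing function $\lambda\mapsto\lambda^2/(1-\tau+\lambda)$ equals $\bar z^2$ at $\lambda_*$ and equals $\gamma(\tau,\bar\rho)$ at $\bar\rho/(2\tau)$. This proves \eqref{eq:claim}.

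\emph{Step 3: Averaging over the spectrum.} Fix $\rho_1>0$ and $\eps\in(0,1]$. On the event $\bar\rho\le\rho_1$ we use \eqref{eq:sum} and \eqref{eq:claim}. The last term of \eqref{eq:sum} is then $o(NB)$, uniformly in $\Lambda$. On the event $\bar\rho>\rho_1$, the Gaussian bound on $h(Y^{(B)})$ gives
\[
F_B(0)\le NB\log(1+\bar\rho)\le NB\,\bar\rho\,\frac{\log(1+\rho_1)}{\rho_1}.
\]
Lemma \ref{lem:W} gives $\E W(\nu\theta,\bar\rho)\le W(\nu\theta,\rho)$. Hence \eqref{eq:split} yields
\[
\cC\le\frac{1+\eps}{\nu}W(\nu\theta,\rho)+\zeta(\theta)+\eps+\rho\,\frac{\log(1+\rho_1)}{\rho_1}.
\]
Letting $\eps\to0$ and $\rho_1\to\infty$ proves \eqref{eq:thm1}.
\end{proof}

We illustrate the bound in two regimes.

\subsection*{Example 1: Long blocks}
Let $\beta\to\infty$ with $\alpha$ and $\rho$ fixed. Then $W(\nu\theta,\rho)/\nu\to\frac1\alpha\log(1+\alpha\theta\rho)$, and the bound becomes
\[
\min_{0<\theta\le1}\Big\{\frac1\alpha\log(1+\alpha\theta\rho)+\zeta(\theta)\Big\}.
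\]
This is the capacity when the receiver knows $G$ \cite{VS,TV}. The rate $\cR(1/\beta)$ in \eqref{eq:R} has the same limit with $\rho/2$ in place of $\rho$, since that scheme spends half of its energy on training.

\subsection*{Example 2: Capacity per unit energy}
In the notation of Lemma \ref{lem:W}, $\gamma\le\lambda^2/(1+\lambda)$ with $\lambda=\rho/S$. The choice $\theta=1$ gives, for every $\rho$,
\[
\frac{\cC}{\rho}\le\max_{\lambda>0}\frac{1}{\nu\lambda}\log\Big(1+\frac{\nu\lambda^2}{1+\lambda}\Big).
\]
For $N=B$ the right-hand side is about $0.43$. When $G$ is known, the corresponding ratio tends to $1$ as $\rho\to0$. Thus peaky signaling cannot remove the cost of an unknown channel in a large-scale system.

\section{Training and Capacity}
\subsection{The training rate}
\label{sec:scheme}
We recall how \eqref{eq:R} is attained. Let $0<\tau\le\mu$ with $\tau<1$. Activate $k=\tau B$ transmitters, and put $\lambda=\rho/(2\tau)$. On these transmitters, send the training matrix $\sqrt\lambda I_k$, followed by data with iid $\CN(0,P/k)$ entries, where
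\[
P=\frac{\rho}{2(1-\tau)}.
\]
Each phase uses energy $\rho B/2$. The estimate $\hat G=\E[G|X_T,Y_T]$ of the active columns has iid Gaussian entries of variance $q=\lambda/(1+\lambda)$. The worst-case noise bound of \cite{HH} gives
\begin{equation}
I(\bx_{T+1};\by_{T+1}|X_T,Y_T)\ge\E\log\det\Big(I_k+\frac{\gamma}{B}\,\Xi^*\Xi\Big),\qquad
\frac\gamma B=\frac1k\,\frac{Pq}{1+P(1-q)},
\label{eq:HH}
\end{equation}
where $\Xi=\hat G/\sqrt q$. Substitution shows that this $\gamma$ equals $\gamma(\tau,\rho)$ in \eqref{eq:gamma}.

Let $\Xi$ be any $N\times k$ matrix whose iid entries have a fixed distribution with zero mean and unit variance. The Marchenko--Pastur law gives \cite{VS,TV}
\begin{equation}
\frac1N\E\log\det\Big(I_k+\frac\gamma B\Xi^*\Xi\Big)\to\frac\tau\nu\log(1+\nu\theta_\tau\gamma)+\zeta(\theta_\tau),
\label{eq:MP}
\end{equation}
where $\theta_\tau$ is the solution of
\begin{equation}
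\theta+\frac{\tau\gamma\theta}{1+\nu\gamma\theta}=1 .
\label{eq:fixed}
\end{equation}
The left-hand side of \eqref{eq:fixed} is strictly increasing in $\theta$. So $\theta_\tau$ is unique and continuous in $\tau$, and differentiation shows that it is the minimizer in \eqref{eq:R}. Hence $\Ropt\ge\cR(\tau)$. Since $\tau\gamma\le\rho/2$, we also have
\begin{equation}
\theta_\tau\in\Theta=\Big[\frac{2}{2+\rho},\,1\Big].
\label{eq:Theta}
\end{equation}

\subsection{The factor of two}
\begin{thm}
\label{thm:half}
For the linear system \eqref{eq:model} under A1--A3, and for all $\alpha,\beta,\rho>0$, there is a $\tau\in(0,\mu/2]$ such that
\[
\Ropt\ge\cR(\tau)\ge\tfrac12\,\cC .
\]
\end{thm}
\begin{proof}
Let $\tau(\theta)$ be the maximizer in $W(\nu\theta,\rho)$. By Lemma \ref{lem:W} and \eqref{eq:Theta}, the map $\theta\mapsto\theta_{\tau(\theta)}$ is continuous from $\Theta$ to itself. It therefore has a fixed point $\theta$. With $\tau=\tau(\theta)$ and $\gamma=\gamma(\tau,\rho)$,
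\begin{align*}
\cC&\stackrel{\rm(a)}{\le}\frac{2\tau(1-\tau)}{\nu}\log(1+\nu\theta\gamma)+\zeta(\theta)\\
&\stackrel{\rm(b)}{\le}2(1-\tau)\Big[\frac\tau\nu\log(1+\nu\theta\gamma)+\zeta(\theta)\Big]
\stackrel{\rm(c)}{=}2\cR(\tau).
\end{align*}
Step (a) is Theorem \ref{thm:upper}, step (b) holds because $\tau\le\frac12$ and $\zeta\ge0$, and step (c) holds because $\theta=\theta_\tau$.
\end{proof}

The scheme above may use a higher power for training than for data. Forbidding this costs at most another factor of two.

\begin{cor}
\label{cor:equal}
In the setting of Theorem \ref{thm:half}, some one-shot scheme with $T=B/2$ and $\E\|\bx_t\|^2=\rho$ for every $t$ attains at least $\frac14\cC$.
\end{cor}
\begin{proof}
Use the $k=\tau B\le B/2$ transmitters of Theorem \ref{thm:half}. Take the training matrix to be $k$ rows of a $T\times T$ Fourier matrix, scaled so that each column has energy $\rho$. Its rows are orthogonal with energy $\lambda$, so $q$ is unchanged. The data power rises from $P$ to $\rho$, which does not decrease the bound \eqref{eq:HH}. The data fraction falls from $1-\tau$ to $\frac12$. The rate is therefore at least $\frac12\cR(\tau)$.
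\end{proof}

We next show that better training signals or better data distributions cannot improve the constant in Theorem \ref{thm:half}.

\begin{thm}
\label{thm:sharp}
Consider \eqref{eq:model} under A1--A3, with $\beta\le1$ and $\nu>1$. The upper limit of \eqref{eq:oneshot} along any sequence of one-shot schemes is at most
\begin{equation}
\frac{1}{4\nu}\log\big(1+4\rho(\nu+1)\big),
\label{eq:sharp1}
\end{equation}
whereas
\begin{equation}
\cC\ge\frac1{2\nu}\log\frac{\nu\rho^2}{9e(1+2\rho)^2}.
\label{eq:sharp2}
\end{equation}
Consequently, for each fixed $\rho>0$ and $\beta\le1$, we have $\Ropt/\cC\to\frac12$ as $\alpha\to\infty$.
\end{thm}
\begin{proof}
Condition on $(X_T,Y_T)$, and write $\bx,\by$ for a data input and its output. Put $P=\rho B/(B-T)$, so that $\E\|\bx\|^2\le P$. The columns of $\hat G$ lie in the $T$-dimensional column space of $Y_T$. The rows of $G-\hat G$ are iid Gaussian with a covariance $C\preceq I$. Given $\bx$, therefore,
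\[
\by\sim\CN(\hat G\bx,\varsigma I_N),\qquad\varsigma=1+\bx^*C\bx .
\]
Split $\by$ into its component $\by_\parallel$ in the column space of $Y_T$ and its orthogonal component $\by_\perp$. These are independent given $\bx$, so the information in $\by$ is at most the sum of the informations in the two components.

We have $\E\|\by_\parallel\|^2\le NP+T(1+P)$ and $\varsigma\ge1$. The first component thus carries at most $T\log(1+(N+T)P/T)$, which is read as zero when $T=0$. For the second component, $\|\by_\perp\|^2$ is a sufficient statistic. Its entropy is at most $1+\log(N(1+P))$. Given $\bx$, it is a sum of independent exponential variables of mean $\varsigma\ge1$, so its conditional entropy is at least $1$. The second component thus carries $O(\log B)$.

With $\tau=T/B$, the rate \eqref{eq:oneshot} is at most
\[
\frac{\tau(1-\tau)}{\nu}\log\Big(1+\frac{\rho(\nu+1)}{\tau(1-\tau)}\Big)+o(1).
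\]
This increases with $\tau(1-\tau)\le\frac14$, which proves \eqref{eq:sharp1}.

For \eqref{eq:sharp2}, let $\Psi$ be a $B\times B$ Hermitian matrix with density proportional to $\exp(-B\tr\Psi^2/2)$, conditioned on $\|\Psi\|_{\rm op}\le3$. Before conditioning, $\|\Psi\|_{\rm op}\to2$ in probability, so the condition has probability at least $\frac12$ for large $B$. Let $K=\rho(I+\Psi/3)\succeq0$ and send $K^{1/2}$ on $B\le M$ transmitters. By symmetry $\E\tr K=\rho B$, so A2 holds.

In $B^2$ real coordinates that are orthonormal for the Frobenius norm, the density of $K$ is at most $2(9B/(2\pi\rho^2))^{B^2/2}$. Hence
\[
h(K)\ge\frac{B^2}{2}\log\frac{2\pi\rho^2}{9B}-\log2 .
\]
The estimate $\hat K=Y_B^*Y_B/N-I$ satisfies
\[
\E\big[\|\hat K-K\|_F^2\,\big|\,K\big]=\frac{(\tr(I+K))^2}{N}\le\frac{B^2(1+2\rho)^2}{N}.
\]
It follows that $h(K|Y_B)\le\frac{B^2}{2}\log(2\pi e(1+2\rho)^2/N)$. Subtracting the two entropies gives \eqref{eq:sharp2}.

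The ratio of \eqref{eq:sharp1} to the right-hand side of \eqref{eq:sharp2} tends to $\frac12$ as $\nu\to\infty$. Together with Theorem \ref{thm:half}, this proves the last claim.
\end{proof}

\subsection{Discussion of the bounds}
\label{sec:earlier}
The isotropic form of the optimal input, used in \eqref{eq:split}, is due to Marzetta and Hochwald \cite{MH}. The capacity at high SNR is studied by Zheng and Tse \cite{ZT} and by Yang, Durisi, and Riegler \cite{YDR}. In that regime training attains the optimal pre-log factor \cite{ZT,HH}. The low-SNR regime, with a coherence time that grows as the SNR falls, is treated in \cite{RMZ}. At finite SNR, \cite{RLJ} computes the mutual information of iid Gaussian inputs, and \cite{Dev} gives upper and lower bounds on capacity that are evaluated numerically. To our knowledge, no earlier result bounds the ratio of the training rate to the capacity uniformly in the SNR and the dimension ratios.

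The scheme and the rate \eqref{eq:R} are not new. They combine \cite{HH} with the random-matrix formula of Verd\'u and Shamai \cite{VS}. Large-system rates for receivers that reuse decoded data for channel estimation are derived by the replica method in \cite{TMVT}. Theorem \ref{thm:half} limits what any such receiver can gain over optimized one-shot training.

Our proof adapts two known ideas. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality goes back to Efroimovich \cite{Efr}; see also \cite{ALPC}. Closing a differential inequality by means of an auxiliary noise parameter is the idea behind adaptive interpolation \cite{BM} and the Hamilton--Jacobi method \cite{Mou}. In Lemma \ref{lem:one} the Fisher information of one eigenvector is given exactly in terms of $F_n'$, so no concentration of overlaps is needed.

\section{Generalization to Nonlinear Receivers}
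\subsection{Quantized outputs}
Consider now
\begin{equation}
\by_t=\mathbf f\big(c_t(G\bx_t+\bv_t)\big),
\label{eq:qmodel}
\end{equation}
where $\mathbf f$ applies a function $f$ to each entry. The function $f$ quantizes the real and imaginary parts with the same partition of $\mathbb R$ into $L\ge2$ intervals of positive length. The gains $c_t>0$ are deterministic and are chosen as part of the scheme. They have no effect for the one-bit sign quantizer. Let $\cC_f$ and $\cR_f$ denote the counterparts of $\cC$ and $\Ropt$ for \eqref{eq:qmodel}.

We label each cell by its centroid, so that $f(w)=\E[w|f(w)]$ for $w\sim\CN(0,1)$, and put
\[
\eta=\E|f(w)|^2\in(0,1).
\]
Thus $1-\eta$ is the mean-square error of the quantizer. For the sign quantizer, $\eta=2/\pi$. Linearizations of quantized systems with training appear in \cite{Li,GH2}. The proof below uses the same device and bounds its error.

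\begin{thm}
\label{thm:quant}
For the system \eqref{eq:qmodel} under A1--A3, and for all $\alpha,\beta,\rho>0$,
\begin{equation}
\cR_f\ge\frac\xi2\,\cC\ge\frac\xi2\,\cC_f,\qquad\xi=\frac{\eta^2}{1+(1-\eta^2)\rho}.
\label{eq:quant1}
\end{equation}
Moreover, with a constant that does not depend on $\rho$,
\begin{equation}
\cR_f\ge\frac{\eta^2}{36\log_2(2eL)}\,\cC_f .
\label{eq:quant2}
\end{equation}
\end{thm}
\begin{proof}
We first show that
\begin{equation}
\cR_f\ge\xi\,\cR(\tau)\qquad\text{for all }\tau\in(0,\mu/2].
\label{eq:xiR}
\end{equation}
Use the scheme of Section \ref{sec:scheme}, with gains that give the quantizer inputs unit variance. Note that $P\le\rho$. The estimate $\hat G=\E[G|Y_T]=\sqrt q\,Y_T$ of the active columns has bounded iid entries with zero mean and variance $\eta q$.

In the data phase, write $\bx=\sqrt{P/k}\,\bu$ with $\bu\sim\CN(0,I_k)$. Then $\by=\mathbf f(\bw)$, where
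\[
\bw=A\bu+\frac{\bv}{\sqrt{1+P}},\qquad A=\sqrt{\frac{P}{k(1+P)}}\,G .
\]
Let $\hat A=\E[A|Y_T]$. Given $G$, the vector $\bw$ is Gaussian with covariance $\Sigma=AA^*+I/(1+P)$. Each entry of $\Sigma-I$ has $L^4$ norm $O(k^{-1/2})$.

The expectation of a bounded function of a Gaussian vector is smooth in a nonsingular covariance. For $w\sim\CN(0,1)$ we have $\E f(w)=\E[f(w)w]=0$ and $\E[f(w)\bar w]=\eta$. Let $\Sigma^{(ij)}$ be the principal submatrix of $\Sigma$ on $\{i,j\}$, and let $A_i$ be row $i$ of $A$. Taylor expansion at the identity gives, for $i\ne j$,
\begin{align*}
\E[y_i\bar y_j|G]&=\eta^2\Sigma_{ij}+O\big(\|\Sigma^{(ij)}-I_2\|_F^2\big),\\
\E[|y_i|^2|G]&=\eta+O(|\Sigma_{ii}-1|),\\
\E[y_i\bu^*|G]&=\frac{\E[y_i\bar w_i|G]}{\Sigma_{ii}}A_i=\big(\eta+O(|\Sigma_{ii}-1|)\big)A_i .
\end{align*}
The remainder bounds also hold away from the identity, because $f$ is bounded and $\Sigma_{ii}\ge1/(1+P)$.

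The rows of $G$ are independent given $Y_T$, so $\E[\Sigma_{ij}|Y_T]=(\hat A\hat A^*)_{ij}$ for $i\neq j$. Also $(\hat A\hat A^*)_{ii}=\eta qP/(1+P)+O(k^{-1/2})$ in $L^2$. Therefore
\[
\E[\by\by^*|Y_T]=\eta^2\hat A\hat A^*+\sigma^2I+\Delta_1,\qquad
\E[\by\bu^*|Y_T]=\eta\hat A+\Delta_2,
\]
where $\sigma^2=\eta-\eta^3qP/(1+P)>0$ and $\E\|\Delta_1\|_F^2+\E\|\Delta_2\|_F^2=O(1)$.

Without $\Delta_1$ and $\Delta_2$, these are the second moments of a Gaussian channel with matrix $\eta\hat A$ and noise variance $\sigma^2$. Let $\tilde p(\bu|\by,Y_T)$ be the posterior for that channel. We use the bound $I(\bu;\by|Y_T)\ge h(\bu)+\E\log\tilde p$. The function $\log\tilde p$ is quadratic, and the matrices that multiply $\by\by^*$ and $\by\bu^*$ in it have Frobenius norm $O(\sqrt N)$. Hence
\[
I(\bu;\by|Y_T)\ge\E\log\det\Big(I_k+\frac{\eta^2}{\sigma^2}\hat A^*\hat A\Big)-O(\sqrt N).
\]
The entries of $\eta\hat A/\sigma$ are iid with variance
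\[
\frac1k\,\frac{\eta^2Pq}{1+P(1-q)+(1-\eta^2)Pq}\ge\xi\,\frac{\gamma}{B}.
\]
Now \eqref{eq:MP} and the inequality $\log(1+\xi x)\ge\xi\log(1+x)$ give \eqref{eq:xiR}. Theorem \ref{thm:half} and the data-processing inequality $\cC_f\le\cC$ give \eqref{eq:quant1}.

For $\rho\le1$ we have $\xi\ge\eta^2/2$, so \eqref{eq:quant2} follows from \eqref{eq:quant1}. For $\rho>1$, transmit with power $1$ and take $\tau=\mu/2$. Then $\gamma\ge2/(3\mu)$, and $\theta_\tau\ge2/3$ by \eqref{eq:Theta}. Hence \eqref{eq:xiR} gives
\begin{equation}
\nu\cR_f\ge\frac{\eta^2}{2}\cdot\frac\mu4\log\Big(1+\frac{4\nu}{9\mu}\Big)\ge\frac{\eta^2\mu}{18}\log\Big(1+\frac\nu\mu\Big).
\label{eq:qlow}
\end{equation}

To bound $\cC_f$, we may assume that there are $d=\mu B$ transmitters, since the distribution of $GX_B$ depends only on $X_B^*X_B$. Let $V$ be the matrix of noise vectors. Because $X_B$ is independent of $(G,V)$,
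\[
I(X_B;Y_B)\le\sum_{t=1}^BH(\by_t|G,V).
\]
Each term is at most $2N\log L$. Given $(G,V)$, the vector $\by_t$ is determined by the position of $\bx_t\in\mathbb R^{2d}$ relative to $2N(L-1)$ hyperplanes. When $N\ge d$, it therefore takes at most
\[
\sum_{i\le2d}\binom{2N(L-1)}{i}\le\Big(\frac{eLN}{d}\Big)^{2d}
\]
values. Using the first bound for $N\le d$ and the second for $N\ge d$, we obtain
\[
\nu\,\cC_f\le2\log_2(2eL)\,\mu\log\Big(1+\frac\nu\mu\Big).
\]
Comparison with \eqref{eq:qlow} proves \eqref{eq:quant2}.
\end{proof}

\subsection*{Example 3: A quantizer with one percent distortion}
Let $\eta=0.99$ and $\rho\le10$. Then $\xi>0.8$. By \eqref{eq:quant1}, one-shot training through this quantizer attains more than $40\%$ of the capacity of the unquantized system, for all $\alpha$ and $\beta$.

\subsection{Arbitrary nonlinearities with iid inputs}
For a general nonlinearity we have no bound on the capacity. An elementary argument does give a converse when the input vectors are iid over the block, which is a case considered in \cite{GH}.

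\begin{thm}
\label{thm:general}
Let $\by_t=\mathbf f(G\bx_t+\bv_t)$, where $\mathbf f$ applies any measurable function to each entry. Let $G$ and the $\bv_t$ be independent of each other and of the input, with iid entries drawn from any fixed fading and noise distributions. Assume A2 and A3, and let $\bx_1,\ldots,\bx_B$ be iid. Then the upper limit of the best one-shot rate \eqref{eq:oneshot} is at least
\[
\frac14\limsup_{B\to\infty}\frac1{NB}I(X_B;Y_B).
\]
\end{thm}
\begin{proof}
The chain rule, the independence of the inputs, and symmetry in time give
\[
I(X_B;Y_B)\le B\,I(\bx_B;\by_B|X_{B-1},Y_{B-1}).
\]
In the system with dimensions $(2M,2N,2B)$, activate $M$ transmitters. Use the first $B-1$ iid inputs for training and the other $B+1$ for data. Ignoring $N$ of the receivers cannot increase \eqref{eq:oneshot}, since the data are independent of the training. This scheme therefore has rate at least $I(X_B;Y_B)/(4NB)$.
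\end{proof}

\section{Discussion and Conclusion}
\subsection{Where the factor of two comes from}
When $M\ge B$ and there are many receivers, the receiver can estimate all of $X_B^*X_B$, which has about $B^2/2$ complex entries. A one-shot receiver uses only the $T(B-T)\le B^2/4$ entries that pair a training symbol with a data symbol. This count underlies Theorem \ref{thm:sharp}. Theorem \ref{thm:half} shows that, under A1--A3, no other combination of noise, interference, and estimation error leads to a larger relative loss.

\subsection{Limitations and open questions}
The order of limits in A2 and A3 matters. At low SNR our scheme activates a small fraction of the transmitters, and this fraction must still amount to many antennas. We make no claim for fixed dimensions as $\rho\to0$, where the rate of training with Gaussian data is far below capacity \cite{HH}.

The constant $\frac12$ is proved to be sharp for the linear receiver with adjustable training power. We do not know the best constant when the powers are equal or when the outputs are quantized, and \eqref{eq:quant2} has not been optimized. For a general nonlinearity the optimal input need not be isotropic, so Lemma \ref{lem:one} does not apply. Whether a constant fraction of capacity is attainable uniformly over all monotone nonlinearities remains open.

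\end{document}
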